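# Ordinal Secretaries with Lists of Predicted Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordinal secretary problem with advice, an algorithm must select the best of $N$ randomly ordered candidates, helped by an unreliable prediction of its position. The optimal consistency–robustness trade-off is known when there is one choice, one predicted position, and wrong advice is independent of the arrival order. We let the advice be a list of about $wN$ positions, chosen by an adversary who knows the best candidate's position but nothing else about the order. For every $w\in[0,1]$, we determine the exact single-choice trade-off over all online algorithms as $N\to\infty$. Lists of size $o(N)$ lose nothing relative to the known optimum, and correct lists can guarantee more than $1/e$ if and only if $w<1-1/e$. For one predicted position, we also determine the limiting trade-off with any fixed number of choices and with rehiring. Finally, with one choice and an adversary who sees the whole order, tossing a coin between following and ignoring the predicted position is optimal.

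## 1 Introduction

In the *secretary problem*, $N$ candidates appear in uniformly random order, and each must be accepted or rejected on arrival. In the *ordinal* version, only relative ranks are observed, and the aim is to select the best candidate. The classical *wait-and-accept* rule skips a $1/e$ fraction of the candidates and then takes the first *record*, meaning a candidate better than all earlier ones. Its limiting success probability of $1/e$ is optimal (Lindley 1961; Gilbert and Mosteller 1966).

Nourmohammadi, Cao, Sun, and Tan (2026) introduced *ordinal secretaries with advice* (OSA), where the algorithm is also given a predicted position of the best candidate. Its *consistency* is its success probability under correct advice, and its *robustness* is its guarantee under arbitrary advice. Let $\alpha\le\tau$ be the solutions of $t\ln(1/t)=\gamma$. Their main theorem gives a randomized wait-and-accept rule with limiting robustness $\gamma$ and consistency

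$$\gamma+\tau-\alpha+\int_0^\alpha\frac{1/e-\gamma}{1/e-t\ln(1/t)}\,dt .$$

They asked about more general algorithms and about richer predictions. Balkanski et al. (2026) answered the first question for a single choice. Their algorithm is optimal for every $N$, and its consistency tends to $\gamma+\tau$ for each fixed $\gamma<1/e$.

That curve cannot be raised, but both theorems rest on two strong assumptions. Consistency requires the advice to be exactly right. Robustness requires wrong advice to be independent of the order, which excludes even a predictor that is always off by one. We therefore ask: *What is the optimal trade-off when the advice only narrows down the best candidate's position, and its errors may depend on that position?*

### 1.1 Our Contribution

We let the advice be a list of at most $k$ positions that may depend arbitrarily on the best candidate's position. We first show that a deterministic rule keeps the optimal limiting pair $(\gamma,\gamma+\tau)$ whenever $k=o(N)$.

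Our main result, Theorem 1, gives the exact limiting trade-off over all single-choice algorithms for $k\approx wN$ and every $w\in[0,1]$. The earlier optimal curve is its case $w=0$. For small $w$, the loss is of order $\sqrt w$ with an explicit constant. The advice becomes worthless exactly at $w=1-1/e$.

We then return to one predicted position. Theorem 2 gives the exact limiting trade-off over all algorithms with $m$ choices and rehiring, both in our model and in the original one. This answers the optimality question of Nourmohammadi et al. for their two extensions. With two choices, their largest robustness is $0.587$ and comes with consistency $0.587$. We obtain $0.591$ and $0.847$. Theorem 3 gives the exact single-choice trade-off, for every $N$, when errors may depend on the whole order.

### 1.2 Related Work

Advice that describes a range of outcomes has been studied for other online problems through multiple predictions (Anand et al. 2022) and uncertainty-quantified predictions (Sun et al. 2024). Advice from an adversary who knows the input is the untrusted advice model of Angelopoulos et al. (2020).

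**Cardinal secretaries with predictions.** Antoniadis et al. (2023) predict the largest value, and Fujii and Yoshida (2024) predict all values. In the latter model, Chen and Tang (2026) found the optimal robustness under perfect consistency, and Balkanski et al. (2026) gave nearly matching bounds. These predictions are fixed before the order is drawn.

**Ordinal secretaries with predictions.** The closest works are Nourmohammadi et al. (2026) and Balkanski et al. (2026), described above. Dütting et al. (2021) attach binary signals to candidates. These signals also mark a subset of the candidates, but they follow a known distribution, whereas our lists are adversarial.

**Techniques.** We build on the linear program of Buchbinder, Jain, and Singh (2014), and use continuous duality in the spirit of Chan, Chen, and Jiang (2015). Threshold rules for several choices go back to Gilbert and Mosteller (1966); see Matsui and Ano (2016) for their value as a sum of thresholds. Uncertain recall was studied by Petruccelli (1981). The priority rule in Lemma 4 is the idea behind the "magician" of Alaei (2014).

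## 2 D-LIST: A Deterministic Algorithm for Short Lists

This section sets up the model and settles the case $k=o(N)$.

### 2.1 Problem Statement

Let $o$ be the position of the best candidate. Before the first arrival, an *advisor* supplies a nonempty list $S\subseteq[N]$ with $|S|\le k$. The algorithm knows $N$ and $k$, and the advisor does not see its coins.

**Definition 1 (Advisors).** An advisor is *oblivious* if $S$ is independent of the order. It is *position-aware* if $S$ is conditionally independent of the order given $o$. It is *order-aware* if $S$ may depend on the whole order. It is *correct* if always $o\in S$.

Unless stated otherwise, the **robustness** $\gamma$ is the least success probability over position-aware advisors, and the **consistency** $\eta$ is the least over correct position-aware advisors. For $k=1$, this is the consistency of the earlier papers. Their robustness is the weaker, oblivious one.

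The difference matters. Suppose an advisor predicts position $\tau N$ when $o<\tau N$, and $\alpha N$ otherwise. The randomized rule of Nourmohammadi et al. then succeeds with limiting probability $\alpha\ln(1/\tau)$, which is below its guarantee $\tau\ln(1/\tau)$ when $\alpha<\tau<1$.

Let $x_S(i)$ be the success probability with the fixed list $S$, given $o=i$. The advisor chooses a list separately for each $i$, so

$$\gamma=\frac1N\sum_{i=1}^N\min_S x_S(i),\qquad \eta=\frac1N\sum_{i=1}^N\min_{S\ni i}x_S(i).\tag{1}$$

**Definition 2 (Attainable Pairs).** Fix $w\in[0,1]$ and let $k=\lceil wN\rceil+1$. A nonnegative pair $(\gamma,\eta)$ is *attainable* if some sequence of algorithms has robustness at least $\gamma-o(1)$ and consistency at least $\eta-o(1)$.

The attainable set is compact and downward closed. It is convex because algorithms can be mixed. It is therefore determined by the maxima of $(1-\theta)\gamma+\theta\eta$ for $\theta\in[0,1]$.

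### 2.2 Acceptance Profiles

Candidate $i$ is a record with probability $1/i$. The relative order of the first $i-1$ candidates is independent of this event, and also of the event $o=i$. Hence $x_S(i)$ is also the probability of selecting $i$ given that it is a record. We call $x_S$ the *profile* of the algorithm on $S$.

**Lemma 1** (Buchbinder, Jain, and Singh 2014). *A vector $x\ge0$ is the profile of a single-choice algorithm if and only if*

$$x(i)+\sum_{j<i}\frac{x(j)}j\le1\quad\text{for all }i.\tag{2}$$

*Proof.* The sum is the probability that a record was selected before $i$, and this event is independent of whether $i$ is a record. This gives (2). Conversely, accept a record at $i$, if it is reached, with probability $x(i)/(1-\sum_{j<i}x(j)/j)$, where $0/0=0$. By induction, the profile is $x$. ∎

### 2.3 The Algorithm and Its Pareto-Optimality

> **Algorithm 1: D-LIST**
>
> **Inputs:** list $S$; threshold $\tau\in[1/e,1]$.
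>
> Accept the first record whose position $i$ satisfies either (i) $i>\tau N$, or (ii) $i\in S$ and $i>\sqrt{kN}$.

**Proposition 1.** *Up to an additive $O(\sqrt{k/N})$, D-LIST is $\tau\ln\frac1\tau$-robust and $(\tau+\tau\ln\frac1\tau)$-consistent.*

*Proof.* Condition on $o$ and $S$. The probability that some $j\in S$ with $\sqrt{kN}<j<o$ is a record is at most $k/\sqrt{kN}=\sqrt{k/N}$. Outside this event, D-LIST succeeds whenever wait-and-accept with threshold $\tau N$ does. That rule succeeds with probability $\tau\ln(1/\tau)+O(1/N)$, and only when $o>\tau N$. Outside the same event, D-LIST also succeeds if $o\in S$ and $\sqrt{kN}<o\le\tau N$. ∎

**Proposition 2.** *For every $k\ge1$ and $\theta\in[0,1]$, every single-choice algorithm satisfies $(1-\theta)\gamma+\theta\eta\le e^{\theta-1}+o(1)$. For $k=o(N)$, D-LIST with $\tau=e^{\theta-1}$ attains this bound.*

The second claim follows from Proposition 1. The first is a consequence of Balkanski et al. (2026), and it is also the case $w=0$ of Step 2 in Section 3.3. Thus the curve is theirs, and Proposition 1 shows that it survives under weaker assumptions.

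## 3 R-LIST: An Optimal Randomized Algorithm for Lists of Any Size

When $k$ is linear in $N$, an advisor can fill the list with early positions, where records are frequent. The algorithm must then limit how much it trusts each listed position.

### 3.1 R-LIST: A Meta-Algorithm

The algorithm uses a base profile $g$ for all positions and a bonus $f$ for listed ones.

> **Algorithm 2: R-LIST**
>
> **Inputs:** list $S$; functions $g,f:[0,1]\to[0,1]$.
>
> 1. Set $x_S(i)=(1-N^{-1/2})\big(g(i/N)+f(i/N)\mathbf 1\{i\in S\}\big)$.
> 2. If a record at $i$ is reached, accept it with probability $x_S(i)/\big(1-\sum_{j<i}x_S(j)/j\big)$.

It is well defined when every $x_S$ satisfies (2). We verify this for our design and all large $N$.

### 3.2 Optimal Design and the Consistency–Robustness Trade-off

Fix $\theta\in[0,1]$ and let $\tau=e^{\theta-1}$. For a parameter $r\in(0,\tau]$, put $s=r\min\{1,e^{\tau/r-1-\theta}\}$ and define

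$$y(t)=\begin{cases}0&0\le t<s,\\ \ln(t/s)&s\le t<r,\\ \theta&r\le t<\tau,\\ 1+\ln t&\tau\le t\le1.\end{cases}$$

Let $Y(t)=\int_t^1y$, with $Y(t)=0$ for $t>1$, and let $Q(t)=t\,(\theta-y(t))^+$. Define

$$\Delta(r)=\max_{0\le u\le r}\left\{\int_u^rQ-\int_u^{u+w}Y\right\}.\tag{3}$$

For $w>0$, the function $\Delta$ is continuous and is negative for small $r$. Let $r^*$ be any zero of $\Delta$ in $(0,\tau)$. If there is none, let $r^*=\tau$, so that $\Delta(r^*)\le0$. For $w=0$, take $r^*=s=0$. Finally, with $r=r^*$, set

$$\Lambda(\theta,w)=\begin{cases}\tau-\theta r&\text{if }r\le\tau/(1+\theta),\\ r\,e^{\tau/r-1-\theta}&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1.** *Consider a single choice and position-aware advisors. For all $w,\theta\in[0,1]$, the maximum of $(1-\theta)\gamma+\theta\eta$ over attainable pairs is $\Lambda(\theta,w)$. Hence a nonnegative pair is attainable if and only if*

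$$(1-\theta)\gamma+\theta\eta\le\Lambda(\theta,w)\quad\text{for all }\theta\in[0,1].$$

*The maximum is attained by D-LIST if $w=0$, and by the classical rule if $r^*=\tau$. Otherwise, let $r=r^*$, let $u$ be a maximizer in (3), and let $v=u+w$. The maximum is then attained by R-LIST with $g=h-f$, where*

$$f(t)=\kappa\min\{t,r\}\,\mathbf 1\{u<t<\tau\},\qquad h(t)=\begin{cases}f(t)&t<s,\\[2pt] \kappa\,\dfrac{r^2+\max\{t,v\}^2}{2t}&s\le t<r,\\[6pt] \kappa r\min\{1,\tau/t\}&t\ge r,\end{cases}\tag{5}$$

$$\frac1\kappa=\frac{r^2+\max\{s,v\}^2}{2s}+\min\{w,(s-u)^+\}.$$

*This algorithm attains $\gamma=\int_0^1g$ and $\eta=\int_0^1h$.*

In particular, $\Lambda$ does not depend on which zero is chosen. The algorithm has four phases:

- Before $s$, it accepts only listed records, and only with some probability.
- Between $s$ and $r$, it also accepts some unlisted records.
- Between $r$ and $\tau$, it again accepts only listed records.
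- After $\tau$, listed and unlisted records have the same profile.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If $\theta>0$ and $w\le\frac{\theta\tau}{2(1+\theta)}$, then*

$$\Lambda(\theta,w)=\tau+\theta w-\sqrt{\theta^2w^2+2\theta\tau w}=\tau-\sqrt{2\theta\tau w}+O(w).$$

*(b) A consistency greater than $1/e$ is attainable if and only if $w<1-1/e$.*

For example, $w=0.005$ and $\theta=0.3$ give $(\gamma,\eta)\approx(0.334,0.752)$. The theorem of Nourmohammadi et al. gives consistency about $0.730$ at robustness $1/3$, although it requires the exact position. A point prediction with error at most a known $\varepsilon N$ yields a list with $w=2\varepsilon$, so our algorithms also cover such predictions.

### 3.3 Proof of Theorem 1

The proof reduces the problem to a single family of constraints. For $g,f\ge0$ with $g(t)/t$ and $f(t)/t$ bounded, define

$$K(t)=\sup_{T\subseteq(0,t),\ |T|\le w}\int_T\frac{f(x)}x\,dx,\qquad C(t)=g(t)+f(t)+\int_0^t\frac{g(x)}x\,dx+K(t).$$

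Here $K(t)$ is the most probability that a list can make the algorithm spend on bonuses before time $t$. Step 1 shows that $y$ is a dual solution for maximizing $\int(g+\theta f)$ subject to $C\le1$. Step 2 applies this to arbitrary algorithms. Steps 3 and 4 show that (5) is feasible and meets the bound.

**Step 1: The dual inequality.** Integration gives $Y(t)=t\ln(1/t)$ on $[\tau,1]$ and $Y(t)=\tau-\theta t$ on $[r,\tau]$. There are two cases for the remaining range.

- If $r\le\tau/(1+\theta)$, then $s=r$ and $Y(0)=\tau-\theta r\ge s$.
- Otherwise $\ln(r/s)=1+\theta-\tau/r\in(0,\theta]$. Then $Y(t)=t(1-\ln(t/s))$ on $[s,r]$, and $Y(0)=s$.

So $Y(0)$ is the right side of (4). We also obtain the following properties.

- **(P1)** $0\le y\le1$ and $y(t)+Y(t)/t\ge1$, with equality in the latter on $(s,r)\cup(\tau,1)$.
- **(P2)** $y(t)+Q(t)/t\ge\theta$, with equality on $(0,\tau)$. Also, $Q=0$ on $(r,1)$.
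- **(P3)** $Y-Q$ equals $Y(0)-\theta t$ on $(0,s)$ and $(1-\theta)t$ on $(s,r)$. On $(0,r)$ it is therefore nonnegative, and its sublevel sets are intervals.

**Lemma 2.** *If $r=0$ or $\Delta(r)\le0$, then $\int_0^1yK\ge\int_0^1Q(t)f(t)/t\,dt$.*

*Proof.* If $r=0$, then $Q=0$ and there is nothing to prove. Otherwise, let $U_z=\{t:f(t)/t>z\}$. The supremum defining $K$ collects the largest values of $f(x)/x$, so

$$K(t)=\int_0^\infty\min\{w,|U_z\cap(0,t)|\}\,dz .$$

The right side of the lemma equals $\int_0^\infty\int_{U_z}Q\,dt\,dz$. It therefore suffices to prove, for every measurable $U\subseteq(0,1)$, that

$$\int_UQ\le\int_0^1y(t)\min\{w,|U\cap(0,t)|\}\,dt.\tag{6}$$

By (P2), we may assume $U\subseteq(0,r)$. Choose $b\le r$ so that $U'=U\cap(0,b)$ has measure $\min\{w,|U|\}$. The right side of (6) is $\int y(t)|U'\cap(0,t)|\,dt=\int_{U'}Y$. If $|U|\le w$, then (6) follows from $Q\le Y$.

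Suppose $|U|>w$. By (P3), among subsets of $(0,b)$ of measure $w$, the integral of $Y-Q$ is minimized by an interval $(u,u+w)$ with $u+w\le b$. Since $Q\ge0$,

$$\begin{aligned}\int_UQ-\int_{U'}Y&\le\int_b^rQ-\int_{U'}(Y-Q)\\&\le\int_{u+w}^rQ-\int_u^{u+w}(Y-Q)\\&=\int_u^rQ-\int_u^{u+w}Y\ \le\ \Delta(r)\le0.\qquad∎\end{aligned}$$

Under the hypothesis of Lemma 2, Fubini's theorem, the lemma, (P1), and (P2) give

$$\begin{aligned}\int_0^1yC&=\int_0^1g\Big(y+\frac Yt\Big)+\int_0^1fy+\int_0^1yK\\&\ge\int_0^1g\Big(y+\frac Yt\Big)+\int_0^1f\Big(y+\frac Qt\Big)\ \ge\ \int_0^1(g+\theta f).\end{aligned}\tag{7}$$

**Step 2: The upper bound.** Take any algorithm. Put $g_i=\min_Sx_S(i)$ and $f_i=\min_{S\ni i}x_S(i)-g_i\ge0$. For $T\subseteq[i-1]$ with $|T|\le k-1$, apply (2) to the list $T\cup\{i\}$ to obtain

$$g_i+f_i+\sum_{j<i}\frac{g_j}j+\sum_{j\in T}\frac{f_j}j\le1.\tag{8}$$

Let $g$ and $f$ equal $g_i$ and $f_i$ on the cell $[i/N,(i+1)/N)$ for $1\le i<N$, and let them vanish on $[0,1/N)$.

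On cell $j$ we have $1/x\le N/j$. Since $w\le(k-1)/N$, the integral of $f(x)/x$ over a set of measure at most $w$ in cells $1,\dots,i-1$ is at most the largest value of the last sum in (8). Cell $i$ adds at most $(g_i+f_i)/i\le1/i$ to the last two terms of $C$. Thus $C\le1+1/i$ on cell $i$.

By (1) and (7), whenever $r=0$ or $\Delta(r)\le0$,

$$(1-\theta)\gamma+\theta\eta=\frac1N\sum_i(g_i+\theta f_i)\le\int_0^1yC+\frac1N\le Y(0)+\frac{2+\ln N}N.\tag{9}$$

Taking $r=r^*$ proves the upper bound. If $w=0$, then $\Lambda=\tau$, and Proposition 1 matches it. If $r^*=\tau$, then $\Lambda=1/e$, and the classical rule matches it.

**Step 3: Feasibility of the design.** Now let $w>0$ and $r=r^*<\tau$, and take $g,f,h$ from (5).

First, $v\le r$. Otherwise (P3) would give $\Delta(r)\le-\int_r^vY<0$. Next, $h\ge\kappa r\ge f$ on $[s,r)$, since $r^2+t^2\ge2rt$. Hence $g\ge0$, and $g$ vanishes outside $[s,r)\cup[\tau,1]$.

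The function $f(t)/t$ is zero up to $u$, equals $\kappa$ on $(u,r)$, and is at most $\kappa$ afterward. Therefore

$$K(t)=\kappa\min\{w,(t-u)^+\}.$$

The choice of $\kappa$ gives $C(s)=1$. On $[s,1]$, the function $C$ is continuous and piecewise smooth, with

$$tC'=(th)'-f+tK'.$$

We check that this vanishes on each piece.

- On $(s,r)$, it equals $\kappa t\,(\mathbf 1\{t>v\}-\mathbf 1\{t>u\}+\mathbf 1\{u<t<v\})=0$ almost everywhere.
- On $(r,\tau)$, it equals $\kappa r-\kappa r=0$.
- On $(\tau,1)$, all three terms are zero.

Thus $C=1$ on $[s,1]$. For $t<s$, we have $C(t)\le\kappa s+K(s)\le C(s)=1$.

To pass to finite $N$, note that $g(x)/x$ has bounded variation. Uniformly in $i$,

$$\sum_{j<i}\frac{g(j/N)}j=\int_0^{i/N}\frac{g(x)}x\,dx+O(1/N).$$

Each term $f(j/N)/j$ is at most $\kappa/N$ and vanishes for $j\le uN$. A list has at most $wN+2$ members, so the sum of these terms over listed $j<i$ is at most $K(i/N)+O(1/N)$. The left side of (2) is therefore at most $(1-N^{-1/2})(1+O(1/N))$, which is at most $1$ for large $N$. By (1), R-LIST attains $(\int g,\int h)$.

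**Step 4: Optimality of the design.** For $0\le z<\kappa$, the set $U_z$ is an interval from $u$ to a point of $[r,\tau]$. The two sides of (6) are then $\int_u^rQ$ and $\int_u^vY$, which agree because $\Delta(r)=0$. For $z\ge\kappa$, the set is empty. So Lemma 2 holds with equality.

Moreover, (P1) is tight almost everywhere that $g>0$, and (P2) is tight where $f>0$. Thus (7) is an equality. Since $C=1$ wherever $y>0$,

$$(1-\theta)\int g+\theta\int h=\int(g+\theta f)=\int yC=Y(0)=\Lambda(\theta,w).$$

This proves Theorem 1. ∎

### 3.4 Proof of Corollary 1

Both parts are immediate for $w=0$, so let $w>0$.

(a) Let $r=\sqrt{w^2+2w\tau/\theta}-w$, which solves $\theta r^2/2=w(\tau-\theta r)$. The hypothesis is equivalent to $r\le\tau/(1+\theta)$. Hence $s=r$ and $w\le r/2$. The expression in (3) equals $-\theta u^2/2$ when $u+w\le r$, and it is negative otherwise. So $\Delta(r)=0$ and $\Lambda=\tau-\theta r$, as claimed. The design (5) has $u=0$ and gives

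$$\gamma=\frac{r\tau(1-\theta)}{r+w},\qquad\eta=\gamma+\frac{r(\tau-r/2)}{r+w}.$$

(b) Take $\theta=1$ and $r=1$. Then $Y(0)=1/e$ and $Y(t)-Q(t)=(1/e-t)^+$. The expression in (3) becomes

$$\int_{u+w}^\infty Y-\tfrac12\big((1/e-u)^+\big)^2.$$

Since $Y(t)\le(1-t)^+$, the integral is at most $\frac12((1-u-w)^+)^2$. If $w\ge1-1/e$, it follows that $\Delta(1)\le0$, and (9) gives $\eta\le1/e+o(1)$.

If $w<1-1/e$, the choice $u=1/e$ shows that $\Delta(1)>0$, so $r^*<1$. By (4), $\Lambda(1,w)$ is either $1-r^*\ge1/2$ or $r^*e^{1/r^*-2}>1/e$. ∎

## 4 Extensions: Multi-Choice, Rehiring, and Order-Aware Advice

Throughout this section, the advice is a single position $p$, as in the original OSA.

### 4.1 Multi-Choice Secretary with Rehiring

The algorithm may select up to $m$ candidates and succeeds if one of them is the best. If it misses the best and ends with an unused choice, it recovers the best with probability $q\in[0,1)$. The two extensions of Nourmohammadi et al. are the cases $q=0$ and $m=1$.

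For $c,\rho\in(0,1]$ and $\mu\ge0$, define the following functions of $a\ge0$:

$$\varphi_1(a)=\min\Big\{c,\ a+\frac\mu\rho\mathbf 1\{a\ge\ln\tfrac1\rho\}\Big\},\qquad\varphi_j(a)=\min\Big\{c,\int_0^a\varphi_{j-1}\Big\}\quad(j\ge2).$$

Let $a_j$ be the least $a$ with $\varphi_j(a)=c$, and let $t_j=e^{-a_j}$. We have $\varphi_2\le\varphi_1$, and by induction $\varphi_j\le\varphi_{j-1}$. Hence $t_m\le\dots\le t_1$. Put

$$F(c,\mu,\rho)=t_1(a_1+1-c)+\mu\min\{1,t_1/\rho\}+c\sum_{j=2}^mt_j .$$

For $\mu=0$, this does not depend on $\rho$, and we write it as $F(c)=e^{-c}+c\sum_{j=2}^mt_j$. Set $F(0)=1$.

**Theorem 2.** *Fix $m\ge1$ and $q\in[0,1)$, and let the advice be one position. Let $\gamma,\eta\ge0$.*

*(a) With position-aware robustness, $(\gamma,\eta)$ is attainable if and only if*

$$(1-\theta)\gamma+\theta\eta\le F\big((1-\theta)(1-q)\big)\quad\text{for all }\theta\in[0,1].$$

*(b) With oblivious robustness, $(\gamma,\eta)$ is attainable if and only if $\gamma\le F(1-q)$ and*

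$$\eta\le\int_0^1\pi(\rho)\,d\rho,\qquad\text{where }\ \pi(\rho)=\inf_{\mu>0}\frac{F(1-q,\mu,\rho)-\gamma}\mu .$$

We may assume that only records are selected, since skipping other selections never hurts. For fixed advice, let $R_i$ be the number of unused choices when candidate $i$ arrives, and let $z(i)=\Pr[R_i\ge1]$. Let $x(i)$ be the probability of selecting $i$ given that it is a record. No record follows the best candidate, so

$$\Pr[\text{success}\mid o=i]=(1-q)x(i)+qz(i)\le z(i).\tag{10}$$

A *threshold rule* with $j$ choices left accepts a record at $i$ exactly when $i>t_jN$. For positive thresholds, the averages of $x$ and $z$ converge, and so does each $z(\lceil\rho N\rceil)$. This is because the scaled record positions converge, away from zero, to a Poisson process of intensity $dt/t$.

**Lemma 3.** *Over $m$-choice algorithms without advice, the maximum of*

$$\frac1N\sum_i\big(cx(i)+(1-c)z(i)\big)+\mu z(\lceil\rho N\rceil)$$

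*tends to $F(c,\mu,\rho)$. The rule with thresholds $t_1,\dots,t_m$ attains this limit.*

*Proof.* Let $p=\lceil\rho N\rceil$. Selecting a record at $i$ earns $ci/N$. Holding a choice when $i$ arrives earns $(1-c)/N+\mu\mathbf 1\{i=p\}$. The optimal earnings from position $i$ onward with $j\ge1$ choices satisfy

$$V^N_j(i)=V^N_j(i+1)+\frac{1-c}N+\mu\mathbf 1\{i=p\}+\frac1i\Big(\frac{ci}N-V^N_j(i+1)+V^N_{j-1}(i+1)\Big)^+,$$

with $V_0^N=0$ and $V_j^N(N+1)=0$. This is the Euler scheme, run backward from $t=1$, for

$$-V_j'=1-c+(c-D_j/t)^+,\qquad D_j=V_j-V_{j-1},$$

where each $V_j$ with $j\ge1$ gains $\mu$ as $t$ decreases past $\rho$. The system is Lipschitz on $[\delta,1]$ for any $\delta>0$, so the scheme converges uniformly there on each side of the jump.

Substitute $t=e^{-a}$ and $d_j(a)=D_j(t)/t$. The functions $d_j$ start at zero and satisfy

$$d_1'=1+(d_1-c)^+,\qquad d_j'=\min\{c,d_{j-1}\}+(d_j-c)^+\quad(j\ge2).$$

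Only $d_1$ jumps, by $\mu/\rho$ at $a=\ln(1/\rho)$. By induction, $\min\{c,d_j\}=\varphi_j$. Hence $D_j(t)<ct$ for $t>t_j$, and $D_j(t)>ct$ for $t<t_j$.

Fix $\delta<\min\{t_m,\rho\}$. For large $N$, rejecting is optimal at $\lfloor\delta N\rfloor$ for every $j$. It remains optimal at earlier positions, because going backward the differences $V_j^N-V_{j-1}^N$ then do not decrease, while $ci/N$ does. Thus $V_j^N(1)\to V_j(0)$.

Wherever the threshold rule and the optimal rule disagree, the expression inside the positive part is uniformly $o(1)$, apart from $O(1)$ positions next to $p$. The threshold rule therefore loses at most $\sum_{i>\delta N}o(1)/i+O(1/N)=o(1)$.

With one choice, the threshold rule has limiting profiles $x(t)=(t_1/t)\mathbf 1\{t>t_1\}$ and $z(t)=\min\{1,t_1/t\}$. So $V_1(0)$ is the sum of the first two terms of $F$. For $j\ge2$ and $t<t_j$, both positive parts in the equation for $D_j$ vanish, so $D_j(0)=D_j(t_j)=ct_j$. Summing over $j$ gives $V_m(0)=F(c,\mu,\rho)$. ∎

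**Lemma 4.** *Let finitely many $m$-choice algorithms have profiles $(x_p,z_p)$, and let $g(i)=\min_px_p(i)$. Then a single algorithm has $x=g$ and $z\ge z_p$ for every $p$.*

*Proof.* Put $Z_j(i)=\mathbb E\min\{R_i,j\}$ for $j\ge1$. Then $Z_1=z$ and $Z_{j+1}(i)-Z_j(i)=\Pr[R_i>j]$. A selection lowers $\min\{R_i,j\}$ exactly when $R_i\le j$. Every algorithm therefore satisfies

$$Z_j(i+1)\le Z_j(i)-\frac1i\big(x(i)-Z_{j+1}(i)+Z_j(i)\big)^+.\tag{11}$$

The right side is nondecreasing in $Z_j(i)$ and $Z_{j+1}(i)$, and nonincreasing in $x(i)$.

We build the new algorithm inductively, keeping each of its $Z_j(i)$ at least as large as that of every given algorithm. At position $i$, this ensures $g(i)\le z_p(i)\le z(i)$. So it can accept a record with total probability $g(i)$. Let it assign this probability to the states with the largest $R_i$ first. Then (11) is an equality for every $j$, and monotonicity preserves the invariant. ∎

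**Proof of Theorem 2.** We *augment* an algorithm by letting it also accept candidate $p$ if $p\ge\sqrt N$, that candidate is a record, and a choice remains. Given any value $o\ne p$, this changes the run with probability at most $N^{-1/2}$. Given $o=p\ge\sqrt N$, it raises the success probability to $z(p)$.

(a) Let $c=(1-\theta)(1-q)$. If $c=0$, the bound is trivial, and selecting only $p$ attains it. Otherwise, apply Lemma 4 to the runs of a given algorithm on all predictions $p$. When $o=i$, the advisor can report a $p$ that minimizes $x_p(i)$. By (10),

$$\gamma\le\frac1N\sum_i\big((1-q)g(i)+qz(i)\big),\qquad\eta\le\frac1N\sum_iz(i).$$

Lemma 3 with $\mu=0$ now gives $(1-\theta)\gamma+\theta\eta\le F(c)+o(1)$. The augmented threshold rule attains both displayed averages for its own profile, up to $o(1)$. It therefore attains $F(c)$.

(b) Suppose $(\gamma,\eta)$ is attainable. For the fixed prediction $p=\lceil\rho N\rceil$, Lemma 3 and (10) give $\gamma\le F(1-q)$ and

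$$\gamma+\mu z_p(p)\le F(1-q,\mu,\rho)+o(1)\quad\text{for each }\mu>0.$$

Thus $\limsup z_p(p)\le\pi(\rho)$. The consistency is at most $\frac1N\sum_pz_p(p)$, so the reverse Fatou lemma gives $\eta\le\int\pi$.

Conversely, fix $\rho$. Consider the pairs of limiting lower bounds on the success probability and on $z(\lceil\rho N\rceil)$ that are achievable without advice. They form a compact, convex, downward closed set. By Lemma 3, its support function in direction $(1,\mu)$ is $F(1-q,\mu,\rho)$. If $\gamma\le F(1-q)$, the set therefore contains $(\gamma,\pi(\rho))$.

Since $z$ is nonincreasing, so is $\pi$. Fix an integer $M$. Given $p$, round $p/N$ up to a multiple $\rho$ of $1/M$, and run the augmented algorithm for $(\gamma,\pi(\rho))$. Its oblivious robustness is at least $\gamma-o(1)$, and its consistency is at least $\frac1M\sum_{\ell=1}^M\pi(\ell/M)-o(1)$. Letting $M\to\infty$ completes the proof. ∎

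For $m=2$, the recursion gives $a_2=1+c/2$ and $F(c)=e^{-c}+ce^{-1-c/2}$. By Lemma 3, $F$ is convex. For $q=0$, its tangent at $c=1$ shows that

$$(\gamma,\eta)=\big(e^{-1}+e^{-3/2},\ 2e^{-1}+\tfrac12e^{-3/2}\big)\approx(0.591,\,0.847)$$

is attainable. We do not compare with the rehiring formula in Theorem 3 of Nourmohammadi et al. As printed, it equals $(1+q)e^{q-1}$ at $\lambda=1$, which exceeds $1$ for $q$ near $1$.

### 4.2 Order-Aware Advice

Our last result shows what is lost when the advisor sees the whole order. Let $P=P_N$ be the optimal single-choice success probability without advice, so that $P_N\to1/e$.

**Theorem 3.** *Consider one choice, one predicted position, and no rehiring. For every $N$, an algorithm with order-aware robustness $\gamma$ and consistency $\eta$ satisfies*

$$\gamma\le P\qquad\text{and}\qquad\eta\le1-\Big(\frac1P-1\Big)\gamma .$$

*For each $\gamma\in[0,P]$, the bound is attained by running the optimal classical rule with probability $\gamma/P$ and selecting candidate $p$ otherwise.*

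*Proof.* Only the bound on $\eta$ needs proof. A *history* $H$ is the relative order of a prefix that ends in a record. Let $a_p(H)$ be the probability of selecting its last candidate under advice $p$, and let $g(H)=\min_pa_p(H)$. Let $H^*$ be the history ending at the best candidate. Then $\gamma=\mathbb E\,g(H^*)$ and $\eta=\mathbb E\,a_o(H^*)$.

For a full order $\sigma$, let $G(\sigma)$ be the sum of $g$ over its histories. Let $M(H)$ be the maximum of $G(\sigma)$ over orders extending $H$. Along any order, the values $a_p$ dominate $g$ and sum to at most $1$. Hence $a_p(H)-g(H)\le1-M(H)$, and

$$\eta-\gamma\le1-\mathbb E\,M(H^*).\tag{12}$$

Consider a game without advice in which stopping at a record at position $i$ pays $\max\{i/N,P\}$. We claim that its value is $P$. Let $W(i)$ be the classical optimal value after $i$ rejections. Then $W(0)=P$, $W(N)=0$, and

$$W(i-1)=W(i)+\tfrac1i\big(i/N-W(i)\big)^+.$$

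Let $i_0$ be the first index with $i_0/N>W(i_0)$. We have $W(i)=P$ for $i<i_0$, and $P=W(i_0-1)\le i_0/N$. So $P\le\max\{i/N,W(i)\}$ for every $i$. Thus $W$ also solves the recursion of the new game, which proves the claim.

Now draw $\xi$ uniformly from $(0,1]$. Stop at the first history $H$ where either (i) the running sum of $g$ reaches $\xi$, or (ii) $M(H)<\xi$. These events never both occur on one order $\sigma$, since $M(H)\ge G(\sigma)$ for all its histories.

A stop of type (i) occurs at $H$ with probability $g(H)$. Given its history, a record at $i$ is the best with probability $i/N$. These stops therefore earn at least $\mathbb E\,g(H^*)=\gamma$.

Since $M$ is nonincreasing along an order, a stop of type (ii) occurs with probability $1-\mathbb E\,M(H^*)$. It pays at least $P$. By (12) and the claim, $\gamma+P(\eta-\gamma)\le P$, which is the stated bound. ∎

## 5 Conclusions and Future Work

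We determined the limiting consistency–robustness trade-off for a single choice and position-aware lists of every size. For one predicted position, we also settled the limiting trade-off with several choices and rehiring, and the single-choice trade-off against order-aware advisors.

Three questions remain open. First, Theorem 1 is optimal for arbitrary lists, and a better trade-off may be possible when the list must be an interval. Second, we do not know the exact trade-off for several choices together with lists of linear size. Third, Theorem 3 leaves open the order-aware case with several choices.
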